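\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Threshold for Learning a Lattice from Noisy and Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies how to learn a lattice from one point cloud, in which each
atom is either lost or displaced at random. A statistic built from the centroids
of local clusters recovers every lattice, without knowledge of the detection
rate and without any assumption on the noise. The same statistic is optimal for
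classification. Suppose that $d\ge2$ and that fewer than half of the atoms are
detected. Under Gaussian noise of level $\sigma\to\infty$, the number of atoms
that is necessary and sufficient to tell apart two lattices of equal density in
$\R^d$ is $\exp\big((2+o(1))\,r_*\sigma\sqrt{(d-1)\log\sigma}\big)$, where $r_*$
is the first radius at which the dual lattices differ. In comparison, the
corresponding Bragg peak only becomes visible at about $\exp(r_*^2\sigma^2)$
atoms. For unknown noise of variance at most $\sigma^2$, the minimax exponent
has order $\sigma\log\sigma$, and we find its exact constant in the isotropic
case.
\end{abstract}

\maketitle

\section{Introduction}

Atom probe tomography returns the atoms of a specimen as an unlabeled point
cloud. A large fraction of the atoms, often more than half, is never detected,
and the remaining ones are reported at incorrect positions \cite{gault}.
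Learning algorithms have been designed to classify crystal structures from
defective data, see e.g.~\cite{ziletti}. This raises two basic questions. Does
a single such cloud determine the lattice when nothing is known about the noise?
If so, how many atoms does the best algorithm need?

The classical tool is diffraction. The empirical Fourier transform of the cloud
has a Bragg peak at each vector of the dual lattice, damped by the characteristic
function of the noise \cite{hof}. Yakir \cite{yakir} proved that, under a moment
condition, this picture holds almost surely at all frequencies at once. He
deduced that a lattice can be recovered from one realization of its Gaussian
perturbation, and \cite{petrache} extends this to quasi-periodic sets. Those
results are the closest to ours. The approach has two limitations. First, it
gives nothing if the characteristic function vanishes at the nonzero dual
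vectors. Klatt, Kim and Torquato \cite{klatt} call such a lattice
\emph{cloaked}, and they note for uniform displacements that higher correlation
functions remain periodic. Second, under Gaussian noise of level $\sigma$, a
peak at distance $r$ from the origin is damped by the Debye--Waller factor
$e^{-r^2\sigma^2/2}$. A sample of $n$ atoms has fluctuations of order
$n^{-1/2}$, so the peak emerges only when $\log n$ reaches about $r^2\sigma^2$.
Other inference problems for perturbed lattices are treated in
\cite{coeurjolly,peres}. To our knowledge, both recovery under arbitrary noise
and the optimal sample size have remained open.

In this work, we answer the first question in full, and the second in the sparse
regime where fewer than half of the atoms are detected. We take the Fourier
transform of the centroids of clusters of $k$ nearby points. It has peaks on the
dual lattice, but the damping factor $\varphi(\lambda)$ is replaced by
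$\varphi(\lambda/k)^k$, where $\varphi$ is the characteristic function of the
noise. For large $k$ this factor cannot vanish. The price is a variance that
grows with $k$, and the best clusters have $\sigma^{1-o(1)}$ points. A matching
lower bound shows that no algorithm improves on the resulting exponent.

Several of the ideas have earlier counterparts. Higher-order cumulants are used
to expose hidden periodicity in communication signals \cite{gardner}. In
multi-reference alignment and related latent variable models, the first
informative moment governs the sample complexity \cite{balanov,bandeira}. There
the order of that moment is fixed, while here the best order diverges with the
noise. The information lost by forgetting labels is bounded in \cite{han} by a
comparison with independent samples. Our lower bound must instead compare two
unlabeled models that are both far from a Poisson process. It combines expansions
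in a convolution algebra, as in \cite{kornya,lecam}, with the extraction of a
Bernoulli part \cite{mcdonald} and the Poisson chaos expansion \cite{last}.

Our contributions are the following.
\begin{enumerate}
\item One estimator that almost surely recovers every lattice, for every
detection rate and every noise distribution (Theorem~\ref{thm:recovery}).
\item The sharp exponent of the sample complexity of classification, for a
family of noise distributions that contains the Gaussian
(Theorem~\ref{thm:threshold}).
\item The sharp minimax exponent for unknown isotropic noise of given variance,
and its order without isotropy (Theorem~\ref{thm:minimax}).
\end{enumerate}

Section~\ref{sect:background} sets up the model. Section~\ref{sect:recovery}
analyzes the centroid statistic and proves the recovery theorem.
Section~\ref{sect:classification} establishes the thresholds and evaluates them
for the cubic lattices. Section~\ref{sect:conclusions} discusses what remains.

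\section{Perturbed Lattice Background}\label{sect:background}

We collect here the definitions used throughout. Lattices have full rank in
$\R^d$. The dual of $L$ is
$L^*=\{\lambda:\lambda\cdot x\in2\pi\Z\text{ for all }x\in L\}$. A nonzero
$\lambda\in L^*$ is \emph{primitive} if the open segment from $0$ to $\lambda$
misses $L^*$. We write $\widehat F(\theta)=\int F(x)e^{-i\theta\cdot x}dx$, and
$\varphi(\theta)=\int e^{i\theta\cdot x}\nu(dx)$ for the characteristic function
of the noise law $\nu$. The constants $c,C>0$ may change from line to line.

\begin{definition}\label{def:model}
Let $L$ be a lattice, $u\in\R^d$, $p\in(0,1]$, and let $\nu$ be a probability
measure on $\R^d$. For $x\in L+u$, let $B_x\sim\mathrm{Bernoulli}(p)$ and
$\xi_x\sim\nu$, all independent. The \emph{perturbed lattice} is the multiset
\[
\Pi=\{x+\xi_x:\ x\in L+u,\ B_x=1\}.
\]
The learner observes the unlabeled points of $\Pi$ in the window
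$W_R=[-R,R]^d$, whose volume is denoted by $n=(2R)^d$.
\end{definition}

For classification, we fix two lattices $L_0,L_1$ of covolume one that are not
related by an orthogonal map. The window then holds about $n$ atoms under either
hypothesis.

\begin{definition}
A classifier maps $\Pi\cap W_R$ to $\{0,1\}$. Its \emph{error} over a family
$\mathcal N$ of noise laws is the supremum of the probability that it does not
return $i$ when $L=OL_i$. The supremum is over $i\in\{0,1\}$, orthogonal maps
$O$, shifts $u$, and $\nu\in\mathcal N$. The \emph{sample complexity}
$n^*(\mathcal N)$ is the infimum of the volumes $n$ for which some classifier has
error at most $1/4$.
\end{definition}

\begin{definition}\label{def:radius}
The \emph{separation radius} $r_*$ is the least $r>0$ such that no orthogonal map
sends $\{\lambda\in L_0^*:|\lambda|\le r\}$ onto
$\{\lambda\in L_1^*:|\lambda|\le r\}$.
\end{definition}

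The least value exists because lattices are discrete and finitely generated.
After an orthogonal map is applied to $L_1$, the two dual lattices coincide in
the open ball of radius $r_*$.

\begin{definition}\label{def:regular}
A random vector $\xi$ is \emph{regular} if
$\Prob(|\xi|>t)\le C\exp(-t^{c})$ for all $t>0$, and its characteristic function
is $\exp(-|\theta|\,h(|\theta|))$ for a nondecreasing function
$h:(0,\infty)\to[0,\infty]$ that is not identically zero. For $d\ge2$, put
\begin{equation}\label{eq:J}
J_\sigma=\inf_{t>0}\Big(\frac{(d-1)\log\sigma}{t}+2h(t)\Big).
\end{equation}
\end{definition}

\begin{remark}\label{rem:regular}
The standard Gaussian is regular, with $h(t)=t/2$ and
$J_\sigma=2\sqrt{(d-1)\log\sigma}$. In general, $c\le J_\sigma\le C\log\sigma$
for large $\sigma$. The upper bound follows by fixing $t$ with $h(t)<\infty$, and
the lower bound by treating $t\le\log\sigma$ and $t>\log\sigma$ separately. The
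characteristic function of a regular vector is nonnegative and decays at least
exponentially. Hence $\xi$ has a bounded continuous density, which is positive at
the origin.
\end{remark}

\section{Recovery Properties of the Centroid Statistic}\label{sect:recovery}

This section shows that no noise distribution can hide a lattice.

\begin{theorem}[Recovery Theorem]\label{thm:recovery}
For each $d\ge1$ there is an estimator, which is a function of $\Pi$ alone, that
equals $L$ almost surely for every $L$, $u$, $p$ and $\nu$ in
Definition~\ref{def:model}.
\end{theorem}

Theorem~\ref{thm:recovery} requires no moments, and it covers cloaked lattices.
It will follow from a finite-sample result, Proposition~\ref{prop:detect}, which
also gives the upper bounds of Section~\ref{sect:classification}.

To define the estimator, fix a smooth radial probability density $\gamma$,
supported in the unit ball, such that
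$g(x)=\int e^{i\eta\cdot x}\gamma(\eta)d\eta$ is nonnegative. The convolution
square of a smooth radial bump will do. Then $g$ is a Schwartz function with
$0\le g\le1=g(0)$. Put $g_s(x)=g(x/s)$, $\gamma_s(\eta)=s^d\gamma(s\eta)$, and
$I_R=[-R/2,R/2]^d$.

\begin{definition}
For positive integers $k,s$, the \emph{centroid statistic} at the frequency
$\mu\in\R^d$ is
\begin{equation}\label{eq:stat}
T_{k,s}(\mu)=\sum_{\{z_1,\dots,z_k\}\subset\Pi\cap W_R}
e^{-i\mu\cdot(z_1+\dots+z_k)/k}\ \frac1{R^d}\int_{I_R}\prod_{l=1}^kg_s(z_l-y)\,dy .
\end{equation}
Given $\varepsilon\in(0,1/4)$, put
\[
\tau_{k,s}=R^{-d/2+\varepsilon}\,(s^{d+\varepsilon}/k)^{k/2}.
\]
The pair $(k,s)$ is \emph{admissible} if $k\le\varepsilon s$,
$s\le(\log R)^3$ and $\tau_{k,s}\le1$. Let $\mathcal G$ be the set of
$\mu\in(dR)^{-1}\Z^d$ with $2\varepsilon\le|\mu|\le1/\varepsilon$. The
\emph{detected set} is
\[
S_{R,\varepsilon}=\{\mu\in\mathcal G:\ |T_{k,s}(\mu)|>\tau_{k,s}
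\text{ for some admissible }(k,s)\}.
\]
\end{definition}

The detected set does not involve $L$, $p$ or $\nu$. The noise enters the
analysis only through the next notion.

\begin{definition}
The pair $(k,s)$ \emph{resolves $\lambda$ with amplitude $a\in(0,1]$} if, on the
ball of radius $2/s$ around $\lambda/k$, we have $|\varphi|\ge a$ and the
argument of $\varphi$ stays within $1/k$ of a constant.
\end{definition}

\begin{proposition}\label{prop:detect}
Fix $L$ and $r>0$, let $\varepsilon\le\varepsilon_0(L,r)$, and let
$R\ge R_0(L,r,\varepsilon)$. For all $u,p,\nu$, the following hold with
probability at least $1-1/R$.
\begin{enumerate}[label=(\roman*)]
\item Every point of $S_{R,\varepsilon}$ is within $\varepsilon$ of $L^*$.
\item Let $\lambda\in L^*$ be primitive with $|\lambda|\le r$. Suppose that a pair
with $k\le\varepsilon s$ and $s\le(\log R)^3$ resolves $\lambda$ with amplitude
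$a$, and that
\begin{equation}\label{eq:budget}
(d-3\varepsilon)\log R\ \ge\ k\Big((d+\varepsilon)\log s-\log k+2\log\frac1{pa}\Big).
\end{equation}
Then $S_{R,\varepsilon}$ contains a point within $1/R$ of $\lambda$.
\end{enumerate}
The constants $\varepsilon_0$ and $R_0$ are unchanged by orthogonal maps of $L$.
\end{proposition}

In the rest of the section, constants may depend on $r$, $\varepsilon$ and the
congruence class of $L$. They do not depend on $u,p,\nu,k,s,\mu$ or $R$. Let
$T^\circ(\mu)$ be the sum \eqref{eq:stat} with $\Pi$ in place of $\Pi\cap W_R$.
Put $\theta=\mu/k$ and
\[
w_x(y)=B_xe^{-i\theta\cdot(x+\xi_x)}g_s(x+\xi_x-y),\qquad m_x(y)=\E w_x(y).
\]
If $e_j$ denotes the $j$-th elementary symmetric function, then
\[
T^\circ(\mu)=R^{-d}\int_{I_R}e_k(w(y))\,dy,\qquad
\E T^\circ(\mu)=R^{-d}\int_{I_R}e_k(m(y))\,dy .
\]
The sum of $g_s$ over any translate of $L$ is at most $M=Cs^d$, where we take
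$C\ge1$. Since all $\xi_x$ have the same law, it follows that
$\sum_x\E|w_x(y)|\le M$. In particular, all the series below converge absolutely.
We first compute the mean.

\begin{lem}\label{lem:mean}
Let $k\le\varepsilon s$, $s\le(\log R)^3$ and $\mu\in\mathcal G$, with
$\varepsilon$ and $R$ as in Proposition~\ref{prop:detect}.
\begin{enumerate}[label=(\roman*)]
\item If $\dist(\mu,L^*)>\varepsilon$, then $\E T^\circ(\mu)=0$.
\item $|e_j(m(y))|\le s^C$ for all $y$ and all $j\le k$.
\item Let $\lambda\in L^*$ be primitive with $|\lambda|\le r$, and let $\mu$ be a
nearest point of $(dR)^{-1}\Z^d$. If $(k,s)$ resolves $\lambda$ with amplitude
$a$, then $|\E T^\circ(\mu)|\ge c\,(pa)^k/k$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $m_x(y)=p\,e^{-i\theta\cdot x}b(x-y)$, where
\[
b(v)=\int e^{-i\theta\cdot\xi}g_s(v+\xi)\,\nu(d\xi)
=\int\varphi(\eta-\theta)e^{i\eta\cdot v}\gamma_s(\eta)\,d\eta .
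\]
Thus $b^j$ is continuous and integrable, and its Fourier transform is supported
in the ball of radius $j/s$. The Poisson summation formula holds pointwise for
such functions. The power sums $P_j(y)=\sum_xm_x(y)^j$ therefore satisfy
\begin{equation}\label{eq:power}
P_j(y)=\frac{p^j}{\operatorname{covol}L}\sum_{\lambda'\in L^*}
e^{-i\lambda'\cdot u}\,e^{-i(j\theta-\lambda')\cdot y}\,
\widehat{b^j}(j\theta-\lambda').
\end{equation}
So $P_j\equiv0$ unless $\dist(j\theta,L^*)\le j/s$. Also $|P_j|\le M$, and for
$|t|<1$,
\begin{equation}\label{eq:newton}
\sum_{j\ge0}e_j(m)t^j=\prod_x(1+tm_x)
=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}jP_jt^j\Big).
\end{equation}

(i) By Eq.~\eqref{eq:newton}, $e_k(m)$ is a linear combination of products
$P_{j_1}\cdots P_{j_l}$ with $j_1+\dots+j_l=k$. If one of them is nonzero, then
adding the corresponding dual vectors gives
$\dist(\mu,L^*)\le k/s\le\varepsilon$.

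(ii) Since $|j\theta|\ge2\varepsilon j/k>j/s$, the vector $\lambda'=0$ never
contributes to Eq.~\eqref{eq:power}. Moreover
$|j\theta|+j/s\le(1/\varepsilon+\varepsilon)j/k$. Hence there is a constant
$\kappa>0$ such that $P_j\equiv0$ for $j<\kappa k$. Only the powers of order at
most $1/\kappa$ in the exponential series of Eq.~\eqref{eq:newton} then affect
the coefficients up to $t^k$. These coefficients are at most
$e(kM)^{1/\kappa}\le s^C$.

(iii) Because $\lambda$ is primitive, the segment $[0,\lambda/2]$ has positive
distance from $L^*\setminus\{0\}$. For small $\varepsilon$ and large $R$, we
therefore have $\mu\in\mathcal G$ and $P_j\equiv0$ for all $j\le k/2$. So
$e_k(m)=(-1)^{k-1}P_k/k$, and only $\lambda'=\lambda$ contributes to $P_k$.

Let $\zeta=\mu-\lambda$. The function $\widehat{b^k}$ is $(2\pi)^d$ times the
$k$-fold convolution power of $\varphi(\cdot-\theta)\gamma_s$. In this
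convolution, the product of the $k$ values of $\varphi$ has modulus at least
$a^k$, and its argument is within $1$ of a constant. As $\cos1>1/2$,
\[
|\widehat{b^k}(\zeta)|\ge\frac{a^k}2(2\pi)^d\gamma_s^{*k}(\zeta)
=\frac{a^k}2\int g_s(x)^k\cos(\zeta\cdot x)\,dx
\ge\frac{a^k}2\Big(c\Big(\frac s{\sqrt k}\Big)^d-\frac{Cs^{d+1}}R\Big)\ge ca^k .
\]
Finally $|\zeta\cdot y|\le1/4$ on $I_R$, so the average of $e^{-i\zeta\cdot y}$
over $I_R$ has modulus at least $1/2$.
\end{proof}

The next lemma bounds the fluctuations. The factor $k^{-k/2}$ in it is the reason
why $d-1$, and not $d$, appears in Eq.~\eqref{eq:J}.

\begin{lem}\label{lem:moment}
Under the assumptions of Lemma~\ref{lem:mean}, for every $q\ge2$,
\[
\|T^\circ(\mu)-\E T^\circ(\mu)\|_q\le s^C\,(C_q\,s^d/k)^{k/2}\,R^{-d/2}.
\]
\end{lem}

\begin{proof}
Let $\tilde w_x=w_x-m_x$. Expanding $e_k(m+\tilde w)$ gives
$T^\circ-\E T^\circ=\sum_AY_A$, where $A$ ranges over the sets of $1$ to $k$
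atoms, and
\[
Y_A=R^{-d}\int_{I_R}c_A(y)\prod_{x\in A}\tilde w_x(y)\,dy,\qquad
c_A=e_{k-|A|}(m_x:x\notin A).
\]
The number $c_A$ is a coefficient of
$\prod_x(1+tm_x)\prod_{x\in A}(1+tm_x)^{-1}$. By Lemma~\ref{lem:mean}(ii) and
$|m_x|\le1$,
\[
|c_A|\le s^C\sum_{l\le k-|A|}\binom{|A|+l-1}{l}\le2^ks^C .
\]

We now use the randomization method, see \cite[Section 10.4]{odonnell}. Let $X$
have mean zero, let $X'$ be an independent copy, let $\rho$ be an independent
uniform sign, and let $\alpha$ be a constant. Jensen's inequality and the
triangle inequality give
\[
\|\alpha+X\|_q\le\|\alpha+\rho(X-X')\|_q\le\|\alpha+2\rho X\|_q .
\]
Applying this to one atom at a time replaces $Y_A$ by
$2^{|A|}Y_A\prod_{x\in A}\rho_x$. By hypercontractivity, the $L^q$ norm of a
polynomial of degree at most $k$ in uniform signs is at most $(q-1)^{k/2}$ times
its $L^2$ norm \cite[Theorem 9.21]{odonnell}. Hence
\begin{equation}\label{eq:square}
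\Big\|\sum_AY_A\Big\|_q^2\le(4q)^k\Big\|\sum_A|Y_A|^2\Big\|_{q/2}.
\end{equation}
This argument applies to the sets $A$ inside a finite family of atoms, and
Fatou's lemma extends it to the full sum.

Let $N(y)=\sum_x|\tilde w_x(y)|$ and
$G(y,y')=\sum_x|\tilde w_x(y)||\tilde w_x(y')|$. Then $G(y,y')\le2N(y)$ and
$\int G(y,y')dy'\le2\|g_s\|_1N(y)$. Therefore
\[
\sum_A|Y_A|^2\le\frac{4^ks^C}{R^{2d}}\iint_{I_R^2}\sum_{j=1}^k\frac{G^j}{j!}
\le\frac{4^ks^C}{R^{2d}}\int_{I_R}\sum_{j=1}^k\frac{(2N(y))^j}{j!}\,dy .
\]
Put $t=k/(2qM)\le1/(2q)$. The last integrand is at most $t^{-k}e^{2tN(y)}$. The
variable $N(y)$ is a sum of independent terms in $[0,2]$, and $\E N(y)\le2M$.
Using $e^v\le1+2v$ on $[0,1]$, we get $\E e^{qtN(y)}\le e^{4qtM}=e^{2k}$. By
Minkowski's inequality,
\[
\Big\|\sum_A|Y_A|^2\Big\|_{q/2}\le4^ks^CR^{-d}(2qM/k)^ke^{2k}.
\]
Together with Eq.~\eqref{eq:square}, this proves the lemma.
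\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect}]
For any constant $C$, the quantity $(C/s^\varepsilon)^k$ is bounded over all
pairs $k\le s$. Also $s\le(\log R)^3$. So Lemma~\ref{lem:moment} gives
$\|T^\circ-\E T^\circ\|_q\le\frac12R^{-\varepsilon/2}\tau_{k,s}$ for large $R$.
Take $q=2(d+3)/\varepsilon$. There are at most $R^{d+1}$ triples $(\mu,k,s)$ with
$\mu\in\mathcal G$ and $(k,s)$ admissible. By Markov's inequality, with
probability at least $1-R^{-2}$, all of them satisfy
$|T^\circ-\E T^\circ|\le\tau_{k,s}/2$.

Next we account for the window. For $y\in I_R$, the sum of $g_s(z-y)$ over the
points $z\notin W_R$ of any translate of $L$ is at most $CM(s/R)^{d+4}$. Every
cluster counted in $T^\circ$ but not in $T_{k,s}$ contains a point outside
$W_R$. For admissible $(k,s)$ and large $R$, it follows that
\[
\E\sup_\mu|T^\circ-T_{k,s}|\le C\Big(\frac sR\Big)^{d+4}\frac{M^k}{(k-1)!}
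\le Cs\Big(\frac sR\Big)^{d+4}R^d\tau_{k,s}^2\le R^{-3}\tau_{k,s}.
\]
Markov's inequality and a union bound over $(k,s)$ now show that, with
probability at least $1-1/R$,
\[
|T_{k,s}(\mu)-\E T^\circ(\mu)|\le\tau_{k,s}
\quad\text{for all }\mu\in\mathcal G\text{ and all admissible }(k,s).
\]
On this event, (i) follows from Lemma~\ref{lem:mean}(i). In (ii),
Eq.~\eqref{eq:budget} says that $\tau_{k,s}\le R^{-\varepsilon/2}(pa)^k$. So the
pair is admissible, and $2\tau_{k,s}<c(pa)^k/k$ for large $R$.
Lemma~\ref{lem:mean}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Let $S_j$ be the set of all limits of sequences
$\mu_l\in S_{2^{m_l},1/j}$ with $m_l\to\infty$. Let $S$ be the set of points that
lie in $S_j$ for all large $j$. By Proposition~\ref{prop:detect}(i) and the
Borel--Cantelli lemma, $S\subset L^*$ almost surely.

Let $\lambda\in L^*$ be primitive. Since $\varphi$ is continuous and
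$\varphi(0)=1$, there is $k$ with $\varphi(\lambda/k)\ne0$. For all large $s$,
the pair $(k,s)$ resolves $\lambda$ with amplitude $|\varphi(\lambda/k)|/2$. Given
a large $j$, fix such an $s\ge jk$. The hypotheses of
Proposition~\ref{prop:detect}(ii) then hold for all large $R$, so
$\lambda\in S_j$ almost surely. Thus $S$ almost surely contains every primitive
vector and generates $L^*$. The estimator is the dual of the group generated by
$S$.
\end{proof}

\section{Classification of Lattice Data}\label{sect:classification}

Here we determine how much data is needed to decide between $L_0$ and $L_1$.
Throughout the section $d\ge2$, the lattices and $p$ are fixed, and
$\sigma\to\infty$.

\begin{theorem}[Threshold Theorem]\label{thm:threshold}
Let $\nu$ be the law of $\sigma\xi$, where $\xi$ is regular. Put
$\ell=r_*\sigma J_\sigma$, and fix $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<p\le1$. If $\log n\ge(1+\delta)\ell$, then a classifier that does
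not use $p$, $\sigma$ or the law of $\xi$ has error tending to $0$.
\item Let $0<p<1/2$. If $\log n\le(1-\delta)\ell$, then every classifier has
error at least $1/2-o(1)$.
\end{enumerate}
In particular, for $p<1/2$ and Gaussian noise with covariance $\sigma^2I$,
\[
\log n^*=(2+o(1))\,r_*\,\sigma\sqrt{(d-1)\log\sigma}.
\]
\end{theorem}

Part (i) will follow from Proposition~\ref{prop:detect}. For part (ii), we write
the law of one perturbed lattice as the law of the other, superposed with many
local signed corrections. We then show that the data contain a Poisson process
which masks each correction.

We first set up the notation. Assume that $p<1/2$, and rotate $L_1$ so that
$L_0^*$ and $L_1^*$ coincide in the open ball of radius $r_*$. Take $u=0$ under
both hypotheses. We may assume $\delta<1$ and, by enlarging the window, that
$\log n=(1-\delta)\ell$. Put
\[
\Delta=e^{-(1-\delta/2)\ell},\qquad K=\lceil\sigma\log^2\sigma\rceil,\qquad
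H=\sigma^{A}.
\]
Here the constant $A\ge6$ is so large that
$\Prob(|\sigma\xi|>H)\le e^{-\sigma^3}$ for large $\sigma$. By
Remark~\ref{rem:regular}, $c\sigma\le\ell\le C\sigma\log\sigma$. In particular
$n\Delta\to0$. All estimates below are for large $\sigma$, with constants
independent of $\sigma$.

Let $f^\circ$ be the density of $\sigma\xi$, and let $f$ be its density
conditioned on $|\sigma\xi|\le H$. Resampling the displacements that are longer
than $H$ changes the observation with probability at most $Cne^{-\sigma^3}$,
because each translate of $L_i$ has at most $Cn$ points in $W_R$. So we may use
$f$ as the noise density.

Let $\mathcal A$ be the space of finite signed measures on finite point
configurations in $\R^d$, with the total variation norm $\|\cdot\|$ in which
probability measures have norm one. The product of two elements is the image of
their product measure under superposition. This makes $\mathcal A$ a commutative
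Banach algebra, whose unit is the point mass at the empty configuration. Let
$z_x\in\mathcal A$ be the law of one point with density $f_x=f(\cdot-x)$, and let
$u_x=z_x-1$. The atom $x$ contributes the factor $1+pu_x$ to the law of $\Pi$.
Since $\|pu_x\|\le2p<1$, this factor has a logarithm,
\begin{equation}\label{eq:log}
\log(1+pu_x)=\sum_{k\ge1}\frac{(-1)^{k-1}}kp^ku_x^k
=\log(1-p)+\sum_{k\ge1}\frac{(-1)^{k-1}}k\Big(\frac p{1-p}\Big)^kz_x^k .
\end{equation}

Let $\chi$ be the convolution of the indicator of $[-1/2,1/2]^d$ with the
standard bump $\exp(-1/(1-|x|^2))$, rescaled to radius $1/2$ and mass one. This
bump is of Gevrey class two, so
$|\widehat\chi(\theta)|\le C\exp(-c|\theta|^{1/2})$. The functions
$\chi_j(x)=\chi(x/H-j)$, $j\in\Z^d$, form a partition of unity. Let $\mathcal J$
be the set of $j$ for which the support of $\chi_j$ meets $W_{R+H}$. Then
$|\mathcal J|\le n$. Define
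\[
v_j(x)=\chi_j(x)\big(\mathbf 1_{L_1}(x)-\mathbf 1_{L_0}(x)\big),\qquad
D_j=\sum_xv_j(x)\log(1+pu_x),
\]
and
\[
F_{j,k}(y_1,\dots,y_k)=\sum_xv_j(x)f_x(y_1)\cdots f_x(y_k).
\]
Note that $\sum_x|v_j(x)|\le CH^d\le\sigma^C$. The first lemma shows that the
kernels $F_{j,k}$ are small, and it is the source of the exponent $\ell$.

\begin{lem}\label{lem:kernel}
Fix $\beta>0$. For all $j$, we have $|\sum_xv_j(x)|\le e^{-\sigma^2}$ and
\[
\sum_{k=1}^K k!\,\beta^{-k}\,\|F_{j,k}\|_2^2\le\Delta .
\]
\end{lem}

\begin{proof}
Let $V(\theta)=\sum_xv_j(x)e^{-i\theta\cdot x}$. By Poisson summation,
\[
V(\theta)=\sum_{\lambda\in L_1^*}\widehat{\chi_j}(\theta-\lambda)
-\sum_{\lambda\in L_0^*}\widehat{\chi_j}(\theta-\lambda).
\]
The terms with $|\lambda|<r_*$ cancel. The decay of $\widehat\chi$ and
$H\ge\sigma^6$ then give $|V(\theta)|\le e^{-\sigma^2}$ for
$|\theta|\le r_*-1/\sigma$. The case $\theta=0$ is the first claim. For all
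$\theta$, we have $|V(\theta)|\le\sigma^C$.

Let $F_k^\circ$ be $F_{j,k}$ with $f^\circ$ in place of $f$. Write
$t_l=\sigma|\theta_l|$. By Plancherel's theorem,
\[
\|F_k^\circ\|_2^2=(2\pi)^{-dk}\int|V(\theta_1+\dots+\theta_k)|^2
\prod_{l=1}^ke^{-2t_lh(t_l)}\,d\theta_1\cdots d\theta_k .
\]
The region $|\theta_1+\dots+\theta_k|\le r_*-1/\sigma$ contributes at most
$e^{-2\sigma^2}$, since $\|f^\circ\|_2\le1$. On the complement we have
$\sum_lt_l\ge r_*\sigma-1$. Eq.~\eqref{eq:J} gives
$2th(t)\ge J_\sigma t-(d-1)\log\sigma$ for every $t$, so there
\[
\prod_{l=1}^ke^{-2t_lh(t_l)}\le\sigma^{(d-1)k}e^{-\ell+J_\sigma}.
\]
Put $\delta'=\delta/4$. We apply this bound to the power $1-\delta'$ of the
product and integrate the remaining power $\delta'$. Each of the $k$ integrals is
at most $C\sigma^{-d}$, and $e^{J_\sigma}\le\sigma^C$. Hence
\[
\|F_k^\circ\|_2^2\le e^{-2\sigma^2}
+\sigma^C\big(C\sigma^{-1-\delta'(d-1)}\big)^ke^{-(1-\delta')\ell}.
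\]
Also $\|F_{j,k}-F_k^\circ\|_2\le\sigma^Ck\|f-f^\circ\|_2\le e^{-\sigma^2}$ for
$k\le K$. Finally, $k!\le K^k$ and $K\sigma^{-1-\delta'(d-1)}\to0$. The sum in
the statement is therefore at most
\[
e^{C\sigma\log^3\sigma-2\sigma^2}+\sigma^Ce^{-(1-\delta')\ell}\le\Delta .
\qedhere
\]
\end{proof}

Next we find the Poisson process inside the data. Tile $\R^d$ by cubic
\emph{cells} of side $c_0\sigma$. By Remark~\ref{rem:regular}, we can choose $c_0$
so small that $f_x\ge c\sigma^{-d}$ on the cell that contains $x$. Let $U_j$ be
the union of the cells that meet $Hj+[-2H,2H]^d$. It contains the support of
$f_x$ whenever $v_j(x)\ne0$.

\begin{lem}\label{lem:poisson}
There are a constant $\beta\in(0,1]$ and disjoint finite sets
$\Lambda_j\subset L_0$, $j\in\mathcal J$, with the following property. If $Q_j$
is the law of the Poisson process of intensity $\beta$ on $U_j$, then for some
$G_j\in\mathcal A$,
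\[
\Big\|\prod_{x\in\Lambda_j}(1+pu_x)-G_jQ_j\Big\|\le\Delta,\qquad
\|G_j\|\le1+\Delta .
\]
\end{lem}

\begin{proof}
Each cell belongs to at most $6^d$ of the sets $U_j$. Choose $6^d$ disjoint
groups of $m=\lfloor c\sigma^d\rfloor$ atoms of $L_0$ in each cell. Form
$\Lambda_j$ by taking one group from each cell of $U_j$, using no group twice.

Consider one group, and let $z$ be the law of one uniform point in its cell. For
an atom $x$ of the group, $z_x\ge cz$ as measures. Hence there is a constant
$b\in(0,1)$ such that
\[
1+pu_x=b\,\frac{1+z}2+(1-b)R_x,
\]
where $R_x$ is a probability measure. Expand the product over the group, and let
$M=\lfloor bm/2\rfloor$. By the Chernoff bound, the terms with fewer than $M$
factors $(1+z)/2$ have total weight at most $e^{-bm/8}$. Up to this error, the
product is $((1+z)/2)^M$ times a positive measure of mass at most one.

Choose $\beta$ so small that $\alpha=\beta(c_0\sigma)^d\le M/72$. Write
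$(1+t)^Me^{-\alpha t}=\sum_la_lt^l$. Then
\[
\Big(\frac{1+z}2\Big)^M=e^{\alpha(z-1)}\cdot2^{-M}e^\alpha\sum_la_lz^l,
\]
and $e^{\alpha(z-1)}$ is the Poisson process of intensity $\beta$ on the cell. It
remains to see that the second factor is almost positive. Differentiating the
generating function gives
\[
(l+1)a_{l+1}=(M-\alpha-l)a_l-\alpha a_{l-1},\qquad a_{-1}=0,\quad a_0=1 .
\]
Suppose that $l\le3M/4$, $a_l>0$ and $a_{l-1}\le8a_l$. Then the right side is at
least $(M/4-9\alpha)a_l\ge Ma_l/8$, so $a_{l+1}\ge a_l/8$. By induction,
$a_l>0$ for all $l\le3M/4$. For the other coefficients,
\[
2^{-M}e^\alpha\sum_{l>3M/4}|a_l|\le2^{-M}e^\alpha\,3^{-3M/4}\,4^Me^{3\alpha}
\le e^{-M/14}.
\]
Since $2^{-M}e^\alpha\sum_la_l=1$, the second factor has norm at most
$1+2e^{-M/14}$.

Now multiply over the at most $\sigma^C$ cells of $U_j$. The total error and the
total excess of the norm over one are at most $\sigma^Ce^{-c\sigma^d}$. This is
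less than $\Delta$ because $d\ge2$.
\end{proof}

For a probability measure $Q$ and $\psi\in L^1(Q)$, let $Q[\psi]$ denote the
signed measure with density $\psi$ with respect to $Q$.

\begin{lem}\label{lem:mask}
For each $j\in\mathcal J$ we have $\|D_j\|\le1$. Moreover, there is $\psi_j$ with
$\int\psi_j\,dQ_j=0$ and $\int\psi_j^2\,dQ_j\le\Delta$ such that
\[
\big\|Q_je^{D_j}-Q_j[1+\psi_j]\big\|\le5\Delta .
\]
\end{lem}

\begin{proof}
For the first claim, use the second series in Eq.~\eqref{eq:log}. The constant
term of $D_j$ tends to $0$ by Lemma~\ref{lem:kernel}. The terms with
$k>\log^2\sigma$ have total norm at most
$\sigma^C(p/(1-p))^{\log^2\sigma}\to0$. For $k\le\log^2\sigma$, the
Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel} give
\[
\Big\|\sum_xv_j(x)z_x^k\Big\|\le\|F_{j,k}\|_1\le(CH^d)^{k/2}\Delta^{1/2}
\le e^{C\log^3\sigma-c\sigma}.
\]
Hence $\|D_j\|\le1$.

Now use the first series in Eq.~\eqref{eq:log}, and let $D'$ be the part of $D_j$
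with $k\le K$. Then $\|D_j-D'\|\le\sigma^C(2p)^K\le\Delta$. Let $Q$ be the law of
the Poisson process of intensity $\beta'\in\{\beta,\beta/2\}$ on $U_j$. If
$v_j(x)\neq0$ and $t\ge0$, then $Qe^{tu_x}$ is the Poisson law of intensity
$\beta'+tf_x$. Its density with respect to $Q$ at a configuration $Y$ is
\[
\Psi_{x,t}(Y)=e^{-t}\prod_{y\in Y}\big(1+tf_x(y)/\beta'\big).
\]
This is an entire function of $t$ with values in $L^2(Q)$, and
\[
\int\Psi_{x,t}\Psi_{x',t'}\,dQ=\exp\big(tt'\langle f_x,f_{x'}\rangle/\beta'\big).
\]
We compare Taylor coefficients. The densities of $Qu_x^k$ and $Qu_{x'}^{k'}$ are
orthogonal if $k\ne k'$, and their inner product is
$k!(\langle f_x,f_{x'}\rangle/\beta')^k$ if $k=k'$. So $QD'=Q[\psi]$, where $\psi$
has mean zero and, by Lemma~\ref{lem:kernel},
\[
\int\psi^2\,dQ=\sum_{k=1}^K\frac{p^{2k}}{k^2}\,k!\,(\beta')^{-k}\|F_{j,k}\|_2^2\le\Delta .
\]

The case $\beta'=\beta$ defines $\psi_j$ and gives
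$\|Q_j(1+D_j)-Q_j[1+\psi_j]\|\le\Delta$. In the case $\beta'=\beta/2$, we have
$Q^2=Q_j$ and $\|QD_j\|\le2\Delta^{1/2}$. Since $\|D_j\|\le1$,
\[
\|Q_j(e^{D_j}-1-D_j)\|\le\|Q_jD_j^2\|\le\|QD_j\|^2\le4\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Call a class $i$ \emph{consistent} if, for some orthogonal $O$, the following
two conditions hold. Every point of $S_{R,\varepsilon}$ is within $\varepsilon$
of $OL_i^*$, and every primitive vector of $OL_i^*$ of length at most $r_*$ is
within $\varepsilon$ of $S_{R,\varepsilon}$. The classifier returns $0$ if class
$0$ is consistent, and $1$ otherwise.

For small $\varepsilon$, the two classes cannot both be consistent. Otherwise we
could let $\varepsilon\to0$ and use the compactness of the orthogonal group. This
would give rotated copies of $L_0^*$ and $L_1^*$, each containing the primitive
vectors of length at most $r_*$ of the other. The copies would coincide in the
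closed ball of radius $r_*$, contrary to Definition~\ref{def:radius}. So it
suffices to verify the hypotheses of Proposition~\ref{prop:detect}(ii) for each
primitive $\lambda$ with $|\lambda|\le r_*$.

Since $h$ is nondecreasing, restricting Eq.~\eqref{eq:J} to $t\le\log^2\sigma$
changes the infimum by at most $(d-1)/\log\sigma$. Choose such a $t$ with
\[
(d-1)\log\sigma+2th(t)\le(1+o(1))\,tJ_\sigma .
\]
Then $t\ge c$, because $J_\sigma\le C\log\sigma$. Take
$k=\lceil(1+\varepsilon)\sigma|\lambda|/t\rceil$ and
$s=\lceil\sigma\log\sigma\rceil$. For large $\sigma$, we have
$k\le\varepsilon s$ and $s\le(\log R)^3$. On the ball of radius $2/s$ around
$\lambda/k$ we have $\sigma|\theta|\le t$. Hence $(k,s)$ resolves $\lambda$ with
amplitude $e^{-th(t)}$. Both $\log k$ and $\log s$ are $(1+o(1))\log\sigma$, so
the right side of Eq.~\eqref{eq:budget} equals
\[
k\big((d-1+\varepsilon+o(1))\log\sigma+2th(t)\big)
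\le\big((1+\varepsilon)^2+o(1)\big)\,\ell .
\]
Thus Eq.~\eqref{eq:budget} holds when $\varepsilon$ is small in terms of
$\delta$. The error is at most $1/R$.

(ii) Let $\Lambda\subset L_0$ be a finite set that contains $L_0\cap W_{R+H}$ and
all the sets $\Lambda_j$. Put
\[
\mathsf P_0=\prod_{x\in\Lambda}(1+pu_x),\qquad
\mathsf P_1=\mathsf P_0\prod_{j\in\mathcal J}e^{D_j}.
\]
Deleting the points outside $W_R$ is a homomorphism of $\mathcal A$ of norm one.
It sends $u_x$ to $0$ when $x\notin W_{R+H}$. Also
$\sum_{j\in\mathcal J}\chi_j=1$ on $W_{R+H}$. Hence it sends $\mathsf P_i$ to the
law of the observation under $L_i$, for $i=0,1$. It suffices to show that
$\|\mathsf P_1-\mathsf P_0\|\to0$.

Let $G$ be the product of the factors $1+pu_x$ over the atoms of $\Lambda$ that
lie in no $\Lambda_j$. We apply Lemmas~\ref{lem:poisson} and~\ref{lem:mask} to
one index $j$ at a time. Each replacement changes one factor by at most
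$C\Delta$, and every factor has norm at most $1+C\Delta$, because
$\|Q_j[1+\psi_j]\|\le(1+\Delta)^{1/2}$. Since $n\Delta\to0$, we obtain
\[
\Big\|\mathsf P_0-G\prod_jG_j\prod_jQ_j\Big\|
+\Big\|\mathsf P_1-G\prod_jG_j\prod_jQ_j[1+\psi_j]\Big\|\le Cn\Delta .
\]
Moreover $\|G\prod_jG_j\|\le2$. Superposition does not increase the total
variation norm, so we may compare the two remaining products on the product
space. There the $\psi_j$ are independent with mean zero, and
\[
\Big\|\prod_jQ_j[1+\psi_j]-\prod_jQ_j\Big\|
\le\Big\|\prod_j(1+\psi_j)-1\Big\|_{L^2(\bigotimes_jQ_j)}
\le\big((1+\Delta)^n-1\big)^{1/2}\to0 .\qedhere
\]
\end{proof}

In practice the noise law is unknown, and only its scale can be estimated. Let
$\mathcal N_\sigma$ be the family of all laws with covariance at most
$\sigma^2I$. Let $\mathcal N_\sigma^{\rm iso}$ consist of those that are
invariant under orthogonal maps. Write $j_d$ for the first positive zero of the
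Bessel function of the first kind of order $d/2-1$, so that $j_d^2$ is the first
Dirichlet eigenvalue of the unit ball. The next result shows that the Gaussian is
not the hardest noise of a given variance.

\begin{theorem}\label{thm:minimax}
Let $0<p<1/2$. Then
\[
\log n^*(\mathcal N_\sigma^{\rm iso})
=(1+o(1))\,\frac{(d-1)\sqrt d}{2j_d}\,r_*\,\sigma\log\sigma,
\qquad
\log n^*(\mathcal N_\sigma)=\Theta(\sigma\log\sigma).
\]
The upper bounds hold for all $p\in(0,1]$, with the classifier of
Theorem~\ref{thm:threshold}.
\end{theorem}

\begin{proof}
Put $b_*=2j_d/\sqrt d$. For the lower bounds, let $b>b'>b_*$. The first Dirichlet
eigenfunction of the ball of radius $b'/2$, extended by zero, is radial and
log-concave \cite{brascamp}. Its Rayleigh quotient is $(2j_d/b')^2<d$. Convolve
it with a narrow copy of the standard bump, which is also log-concave, and
normalize. Convolution preserves log-concavity \cite{brascamp}, so we obtain a
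radial log-concave function $\omega$, supported in the ball of radius $b/2$, with
$\|\omega\|_2=1$ and $\|\nabla\omega\|_2^2\le d$.

Let $\xi$ have the density $(2\pi)^{-d}|\widehat\omega|^2$, which is at most
$C\exp(-c|x|^{1/2})$. Its characteristic function $\omega*\omega$ is radial and
log-concave, and it vanishes outside the ball of radius $b$. So $\xi$ is regular,
with $h(t)=\infty$ for $t>b$, and $J_\sigma\ge(d-1)b^{-1}\log\sigma$. Since
$\E|\xi|^2=\|\nabla\omega\|_2^2\le d$, the law of $\sigma\xi$ lies in
$\mathcal N_\sigma^{\rm iso}$. Theorem~\ref{thm:threshold}(ii), with
$b\downarrow b_*$, gives both lower bounds.

For the isotropic upper bound we use the following inequality \cite{ehm}: a
probability density whose characteristic function vanishes outside the ball of
radius $b$ has second moment at least $4j_d^2/b^2$. Fix $b<b_*$. The
characteristic function of a law in $\mathcal N_1^{\rm iso}$ is real, radial and
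$1$-Lipschitz. By the inequality, it is nonzero at some radius larger than $b$.
The family $\mathcal N_1^{\rm iso}$ is weakly compact. Hence there are $a>0$ and
$B<\infty$ such that each of these characteristic functions has modulus at least
$2a$ at some radius $t\in[b,B]$.

Given a law in $\mathcal N_\sigma^{\rm iso}$, let $t$ be this radius for its
rescaling by $1/\sigma$. For a primitive $\lambda$ with $|\lambda|\le r_*$, take
$k=\lceil\sigma|\lambda|/t\rceil$ and $s=\lceil\sigma\log\sigma\rceil$. On the
ball of radius $2/s$ around $\lambda/k$ we have $\sigma|\theta|=t+o(1)$,
uniformly in the law. So $(k,s)$ resolves $\lambda$ with amplitude $a$. The right
side of Eq.~\eqref{eq:budget} is at most
$(d-1+\varepsilon+o(1))\,b^{-1}r_*\sigma\log\sigma$. Letting $\varepsilon\to0$
and $b\uparrow b_*$ gives the claim.

Finally, let $\nu\in\mathcal N_\sigma$. Its mean can be absorbed into the shift
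$u$, so we may take it to be zero. Then $\varphi$ is $\sigma$-Lipschitz, and
$|\varphi(\theta)-1|\le1/2$ for $|\theta|\le1/\sigma$. For large $\sigma$, the
pair $k=\lceil2\sigma|\lambda|\rceil$, $s=\lceil\sigma^2\log\sigma\rceil$
therefore resolves $\lambda$ with amplitude $1/2$. The right side of
Eq.~\eqref{eq:budget} is $O(\sigma\log\sigma)$.
\end{proof}

As an illustration, consider the body-centered and face-centered cubic lattices
of covolume one. Their shortest nonzero dual vectors have lengths $2^{7/6}\pi$ and
$2^{1/3}\sqrt3\,\pi$, respectively. So $r_*=2^{1/3}\sqrt3\,\pi\approx6.86$. Since
$j_3=\pi$, Theorems~\ref{thm:threshold} and~\ref{thm:minimax} give the values in
Table~\ref{tab:cubic}.

\begin{table}[h]
\centering
\begin{tabular}{ll}\toprule
Noise & $\log n^*$ as $\sigma\to\infty$\\\midrule
Gaussian & $(2^{11/6}\sqrt3\,\pi+o(1))\,\sigma\sqrt{\log\sigma}$\\
Unknown, isotropic & $(3\cdot2^{1/3}+o(1))\,\sigma\log\sigma$\\
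Unknown & $\Theta(\sigma\log\sigma)$\\\bottomrule
\end{tabular}
\medskip
\caption{Sample complexity of deciding between the body-centered and
face-centered cubic lattices at equal density, for any fixed detection rate
$p<1/2$.}\label{tab:cubic}
\end{table}

\section{Conclusions}\label{sect:conclusions}

We showed that one noisy and sparse point cloud determines its lattice, whatever
the noise distribution. The estimator looks for Bragg peaks in the centroids of
local clusters, and it needs neither the detection rate nor the noise law. In the
sparse regime, it attains the optimal exponent for classification under Gaussian
noise, under every regular noise, and in the worst case over isotropic noise. The
Debye--Waller factor is therefore a limit of ordinary diffraction and not of the
data. On the other hand, when two lattices have equal density, every learning
algorithm needs a number of atoms that is superexponential in the Gaussian noise
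level.

Our lower bounds are proved only for $p<1/2$, since the logarithm in
Eq.~\eqref{eq:log} must converge. Whether the upper bounds remain sharp for
$p\ge1/2$ is left open. The thresholds are also asymptotic in $\sigma$, and
lower-order terms would have to be computed before they could guide experiments
at moderate noise. Correlated displacements, which occur in real instruments, are
another natural direction.

\end{document}
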